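\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\va{{\mathbf{a}}}\def\vb{{\mathbf{b}}}\def\vd{{\mathbf{d}}}
\def\vp{{\mathbf{p}}}\def\vq{{\mathbf{q}}}\def\vs{{\mathbf{s}}}
\def\vu{{\mathbf{u}}}\def\vv{{\mathbf{v}}}\def\w{{\mathbf{w}}}
\def\x{{\mathbf{x}}}\def\y{{\mathbf{y}}}\def\z{{\mathbf{z}}}
\def\A{{\mathbf{A}}}\def\I{{\mathbf{I}}}\def\bH{{\mathbf{H}}}\def\Q{{\mathbf{Q}}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Long Implicit Oja Steps Break the $1/\epsilon$ Barrier\\ for Commuting Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

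\begin{document}
\maketitle

\begin{abstract}
Garber showed that Oja's algorithm minimizes a convex function of $m$ commuting quadratic forms over the unit sphere to accuracy $\epsilon$ with $\tO(\epsilon^{-2})$ matrix-vector oracle calls, without knowing the common eigenvectors. His method generalizes the power method. We ask whether the speed-up of the Lanczos method generalizes as well. We show that $\tO(\epsilon^{-5/6})$ calls suffice for every convex objective that is Lipschitz in the $\ell_\infty$ norm, and that $\tO(\epsilon^{-2/3})$ suffice if it is also smooth. The dependence on $m$ and on the dimension is at most polylogarithmic. Both rates are below the $\Omega(1/\epsilon)$ barrier for methods built from ordinary Oja steps. The algorithm takes a few very long implicit multiplicative-weights steps in the unknown eigenbasis.
\end{abstract}

\section{Introduction}
The power method approximates the leading eigenvalue of a bounded symmetric matrix to accuracy $\epsilon$ with $\tO(1/\epsilon)$ matrix-vector products. The Lanczos method needs only $\tO(1/\sqrt{\epsilon})$, which is optimal in high dimension \cite{SER}. Garber \cite{Garber} introduced the following extension of the eigenvalue problem. Given commuting symmetric $n\times n$ matrices $\A_1,\dots,\A_m$ and a convex function $g:\reals^m\to\reals$, solve
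\begin{align}\label{eq:prob}
f^*:=\min_{\norm{\x}_2=1}\{f(\x):=g(\mA(\x))\},\qquad \mA(\x):=(\x^\top\A_1\x,\dots,\x^\top\A_m\x).
\end{align}
The matrices are accessible only through an oracle that maps $\z\in\reals^n$ to $(\A_1\z,\dots,\A_m\z)$. Examples include minimizing a maximum of quadratic forms and solving systems of quadratic equations.

Problem \eqref{eq:prob} is convex in the squared coordinates of $\x$ in the common eigenbasis, but that basis is unknown. The observation of \cite{Garber} is that Oja's update $\w\gets(\I-\mu\sum_i\y(i)\A_i)\w$ performs multiplicative weights (MW) on these hidden coordinates. Taking $\y$ to be a subgradient of $g$ then solves \eqref{eq:prob} with $\tO(\epsilon^{-2})$ oracle calls. To our knowledge this is the best bound stated for the problem.

For linear $g$ this algorithm is the power method, so it is natural to ask: \emph{how much of the Lanczos speed-up survives for general convex $g$?} It is not clear that any does. Methods made of Oja steps need $\Omega(1/\epsilon)$ of them (Remark \ref{rem:barrier}). The Lanczos method gains by working with one fixed matrix, whereas here the relevant combination of the $\A_i$ keeps changing. It also has only additive accuracy, whereas MW relies on the relative accuracy of exponentially small weights.

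We show that a polynomial speed-up survives. If $g$ is $G$-Lipschitz and $\beta$-smooth, where $\beta=\infty$ is allowed, our main result (Theorem \ref{thm:main}) finds a unit vector $\z$ with $f(\z)\le f^*+\epsilon$ using
\begin{align*}
\tO\left(\min\left\{\frac{G}{\epsilon},\ \sqrt{\frac{G}{\epsilon}}\left(1+\frac{\beta}{\epsilon}\right)^{1/6}\right\}\right)
\end{align*}
oracle calls. For $\beta=0$ this is the Lanczos rate. Under the assumptions of \cite{Garber} it improves $\tO(G^2/\epsilon^2)$ to $\tO(G/\epsilon)$. For smooth objectives it is $\tO(\epsilon^{-2/3})$. For nonsmooth objectives that are Lipschitz in $\ell_\infty$, such as $\max_i\x^\top\A_i\x$, it leads to $\tO(\epsilon^{-5/6})$.

We count calls to the matrix oracle. The function $g$ is treated as known, and between calls the algorithm solves convex programs in $m$ variables.

\subsection{Notation and assumptions}
We write $\norm{\cdot}_2$ for the Euclidean and spectral norms, and $\A(\y):=\sum_i\y(i)\A_i$. We fix a known norm $\norm{\cdot}$ on $\reals^m$, with dual norm $\norm{\cdot}_*$, such that
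\begin{align}\label{eq:norm}
\norm{\A(\y)}_2\le\norm{\y}_*\qquad\forall\y\in\reals^m.
\end{align}
If $\norm{\A_i}_2\le1$ for all $i$, the $\ell_\infty$ norm qualifies. We assume that $g$ is $G$-Lipschitz w.r.t. $\norm{\cdot}$. We call it $\beta$-smooth if $\norm{\nabla g(\va)-\nabla g(\vb)}_*\le\beta\norm{\va-\vb}$ on $\reals^m$, and put $\beta=\infty$ if there is no such $\beta$. Throughout, $n\ge2$, and $\tO$ hides polylogarithmic factors.

Let $\vv_1,\dots,\vv_n$ be common orthonormal eigenvectors, and write $\x[j]:=\vv_j^\top\x$. Let $\Lambda\in\reals^{m\times n}$ have columns $\va_j:=\mA(\vv_j)$. By \eqref{eq:norm}, $\norm{\va_j}\le1$. For a unit vector $\x$, let $\x^2$ be the point of the simplex $\Delta_n$ with entries $\x[j]^2$. For $\vp\in\Delta_n$, let $\sqrt{\vp}:=\sum_j\sqrt{\vp(j)}\,\vv_j$. Then $\mA(\x)=\Lambda\x^2$, and $f^*$ is the minimum of $F(\vp):=g(\Lambda\vp)$ over $\Delta_n$. These objects are used only in the analysis.

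We use three elementary inequalities, in which $\x,\x'$ are unit vectors, $\w,\w'$ are nonzero, and $\KL$ is the relative entropy:
\begin{gather}
\norm{\mA(\x)-\mA(\x')}\le2\norm{\x-\x'}_2,\qquad
\norm{\sqrt{\vp}-\sqrt{\vq}}_2^2\le\KL(\vp\|\vq),\label{eq:basic}\\
\left\Vert\frac{\w}{\norm{\w}_2}-\frac{\w'}{\norm{\w'}_2}\right\Vert_2\le\frac{2\norm{\w-\w'}_2}{\norm{\w'}_2}.\label{eq:normalize}
\end{gather}

\section{Oracle Bound for Implicit Oja Steps under Common Eigenvectors}
We start from a known fact about polynomial approximation.

\begin{theorem}[Theorem 4.1 in \cite{SV}]\label{thm:sv}
For every $B>0$ and $\alpha\in(0,1/2]$ there is a polynomial $P$ of degree $O\big(\sqrt{\max\{B,\ln(1/\alpha)\}\ln(1/\alpha)}\big)$ with $|P(s)-e^{-s}|\le\alpha$ on $[0,B]$.
\end{theorem}

Fix a unit vector $\w$ with $\w[j]\ge\rho>0$ for all $j$, and put $\vp=\w^2$. For $\y\in\reals^m$ define
\begin{align*}
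\phi(\y):=\ln\sum_{j}\vp(j)e^{-\y^\top\va_j},\qquad \vp_\y(j):=\vp(j)e^{-\y^\top\va_j-\phi(\y)}.
\end{align*}
Thus $\vp_\y$ is an MW update of $\vp$, and $\sqrt{\vp_\y}$ is the normalization of $e^{-\A(\y)/2}\w$. Oja's algorithm would need about $\norm{\y}_*$ steps to make this update. The standard Lanczos approximation \cite{HL,SV} needs about the square root of this number, provided that $\rho$ is not too small.

\begin{lemma}\label{lem:lanczos}
Let $B\ge1$, $\norm{\y}_*\le B$ and $\kappa\in(0,1)$. A unit vector $\vu$ with $\norm{\vu-\sqrt{\vp_\y}}_2\le\kappa$ can be computed with $O\big(\sqrt{B}\ln\frac{4}{\kappa\rho}\big)$ oracle calls.
\end{lemma}
\begin{proof}
Let $\bH=\A(\y)/2$ have least eigenvalue $\lambda$, so that its spectrum lies in $[\lambda,\lambda+B]$. Let $k$ be the degree in Theorem \ref{thm:sv} for $\alpha=\kappa\rho/4$. With at most $k+1$ calls we compute an orthonormal basis $\Q$ of $\mathrm{span}\{\w,\bH\w,\dots,\bH^k\w\}$ and the matrix $\bH'=\Q^\top\bH\Q$. The spectrum of $\bH'$ lies in the same interval, and $\Q P(\bH')\Q^\top\w=P(\bH)\w$ for all polynomials $P$ of degree at most $k$. Hence
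\begin{align*}
\norm{\Q e^{-\bH'}\Q^\top\w-e^{-\bH}\w}_2\le2\alpha e^{-\lambda}.
\end{align*}
Some $\vv_j$ has eigenvalue $\lambda$, so $\norm{e^{-\bH}\w}_2\ge\rho e^{-\lambda}$. By \eqref{eq:normalize}, the normalization of $\Q e^{-\bH'}\Q^\top\w$ is within $4\alpha/\rho=\kappa$ of $\sqrt{\vp_\y}$.
\end{proof}

\subsection{A single implicit step}
A long step along the current subgradient may increase $f$. We therefore use the subgradient at the \emph{end} of the step. Let $h:\reals^m\to\reals$ be convex and $B$-Lipschitz with $B\ge1$; later $h=\eta g$ for a step-size $\eta$. Our target is
\begin{align}\label{eq:prox}
\hat\vp:=\arg\min_{\vq\in\Delta_n}\ h(\Lambda\vq)+\KL(\vq\|\vp).
\end{align}
Since $h$ is Lipschitz, $\hat\vp$ has positive entries, and the optimality conditions give $\hat\y\in\partial h(\Lambda\hat\vp)$ with $\hat\vp=\vp_{\hat\y}$.

We search for $\hat\y$ through the dual problem. Let $h^*$ be the convex conjugate of $h$, whose domain lies in $\{\norm{\y}_*\le B\}$. For $\y$ in this domain define
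\begin{gather*}
\Psi(\y):=\phi(\y)+h^*(\y),\qquad E(\y):=\Psi(\y)-\Psi(\hat\y),\\
\Gamma(\y,\va):=h(\va)+h^*(\y)-\y^\top\va.
\end{gather*}
The gap $\Gamma$ is nonnegative, vanishes when $\y\in\partial h(\va)$, and is $2B$-Lipschitz in $\va$.

\begin{lemma}\label{lem:dual}
For every $\y$ in the domain of $h^*$,
\begin{align*}
\norm{\sqrt{\vp_\y}-\sqrt{\hat\vp}}_2^2\ \le\ E(\y)\ \le\ \Gamma(\y,\Lambda\vp_\y)\ \le\ E(\y)+4B\sqrt{E(\y)}.
\end{align*}
\end{lemma}
\begin{proof}
From the definitions and $\Gamma(\hat\y,\Lambda\hat\vp)=0$ we have
\begin{align*}
\KL(\hat\vp\|\vp_\y)&=\phi(\y)-\phi(\hat\y)+(\y-\hat\y)^\top\Lambda\hat\vp,\\
\Gamma(\y,\Lambda\hat\vp)&=h^*(\y)-h^*(\hat\y)-(\y-\hat\y)^\top\Lambda\hat\vp.
\end{align*}
These two nonnegative quantities sum to $E(\y)$, so each is at most $E(\y)$. With \eqref{eq:basic} this gives the first inequality and $\norm{\Lambda\vp_\y-\Lambda\hat\vp}\le2\sqrt{E(\y)}$. The third inequality then follows from the Lipschitz property of $\Gamma$. For the second, note that the objective in \eqref{eq:prox} equals $\Gamma(\y,\Lambda\vp_\y)-\Psi(\y)$ at $\vq=\vp_\y$, and equals $-\Psi(\hat\y)$ at its minimizer.
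\end{proof}

One oracle call at a unit vector $\vu$ determines the convex quadratic function
\begin{align*}
M_\vu(\vd):=-\vu^\top\A(\vd)\vu+\norm{\A(\vd)\vu}_2^2-(\vu^\top\A(\vd)\vu)^2,\qquad\vd\in\reals^m.
\end{align*}
For $\vu=\sqrt{\vp_\y}$ it equals $\nabla\phi(\y)^\top\vd+\vd^\top\nabla^2\phi(\y)\vd$. Thus the first-order oracle for $\mA$ is a \emph{second-order} oracle for the dual. Algorithm \ref{alg:inner} uses it to run a trust-region Newton method in the style of \cite{CMTV,ALOW}, starting from the explicit step $\y_0$.

\begin{algorithm}[H]
\caption{Implicit step}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Input:} $\w$, $h$, $B$, $\rho$, accuracy $\xi\in(0,1/2]$
\STATE \textbf{Init:} $\y_0\in\partial h(\mA(\w))$, \ $\tau\gets(\xi^2/(80B))^2$, \ $\kappa\gets\tau/(600B)$
\FOR{$R=1,2,4,\dots$}
\STATE $\y\gets\y_0$
\FOR{$k=0,1,\dots,\lceil24R\ln(8B/\tau)\rceil$}
\STATE compute a unit vector $\vu$ within $\kappa$ of $\sqrt{\vp_\y}$ by Lemma \ref{lem:lanczos}
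\STATE call the oracle at $\vu$; if $\Gamma(\y,\mA(\vu))\le\xi^2/8$, \textbf{return} $\vu$
\STATE $\y\gets\y+\arg\min\{M_\vu(\vd)+h^*(\y+\vd):\ \norm{\vd}_*\le\frac13,\ \norm{\y+\vd-\y_0}_*\le R\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimization in the last line may be carried out with additive error $\kappa/3$.

\begin{lemma}\label{lem:inner}
Let $D=\norm{\hat\y-\y_0}_*$ and $\ell=\ln\frac{B}{\rho\xi}$. Algorithm \ref{alg:inner} returns a unit vector $\vu$ with $\norm{\vu-\sqrt{\hat\vp}}_2\le\xi$. It makes $O((1+D)\ell)$ Newton steps and $O((1+D)\sqrt{B}\,\ell^2)$ oracle calls.
\end{lemma}
\begin{proof}
Since $\vd=\mathbf{0}$ is feasible, all iterates lie in the domain of $h^*$, and Lemma \ref{lem:lanczos} applies to them.

\emph{The stopping test.} By \eqref{eq:basic}, $|\Gamma(\y,\mA(\vu))-\Gamma(\y,\Lambda\vp_\y)|\le4B\kappa\le\xi^2/16$. If the test passes, Lemma \ref{lem:dual} gives $\norm{\sqrt{\vp_\y}-\sqrt{\hat\vp}}_2\le\xi/2$, so $\norm{\vu-\sqrt{\hat\vp}}_2\le\xi$. Conversely, if $E(\y)\le\tau$, then $\Gamma(\y,\Lambda\vp_\y)\le5B\sqrt\tau=\xi^2/16$ and the test passes.

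\emph{The model.} Let $\norm{\vd}_*\le1/3$, and let $V(s)$ be the variance of $\vd^\top\va_j$ for $j\sim\vp_{\y+s\vd}$. This is the second derivative of $s\mapsto\phi(\y+s\vd)$. For $s\in[0,1]$, all ratios $\vp_{\y+s\vd}(j)/\vp_\y(j)$ lie in $[e^{-2/3},e^{2/3}]\subset[1/2,2]$. As $\mathrm{Var}(X)=\min_c\mathbb{E}(X-c)^2$, we get $V(0)/2\le V(s)\le2V(0)$. Write $M=M_{\sqrt{\vp_\y}}$, so that $M(\vd)=\nabla\phi(\y)^\top\vd+V(0)$. Taylor's formula gives
\begin{align}\label{eq:model}
4M(\vd/4)\ \le\ \phi(\y+\vd)-\phi(\y)\ \le\ M(\vd).
\end{align}
Since $\norm{\A(\vd)}_2\le1/3$, comparing the three terms of $M_\vu$ and $M$ also gives
\begin{align}\label{eq:modelerr}
|M_\vu(\vd)-M(\vd)|\le\tfrac23\kappa+\tfrac29\kappa+\tfrac49\kappa=\tfrac43\kappa.
\end{align}

\emph{Convergence.} Suppose the algorithm reaches the first value of $R$ with $R\ge D$. Then $R\le\max\{1,2D\}\le4B$. Let $\y,\y^+$ be consecutive iterates for this $R$, and put $\vd=(\hat\y-\y)/(6R)$. Both $\y$ and $\hat\y$ are within $R$ of $\y_0$, so $\norm{\vd}_*\le1/3$ and the step $\vd/4$ is feasible. By \eqref{eq:model}, \eqref{eq:modelerr} and the convexity of $h^*$ and $\Psi$,
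\begin{align*}
\Psi(\y^+)-\Psi(\y)&\le M(\vd/4)+h^*(\y+\vd/4)-h^*(\y)+3\kappa\\
&\le\tfrac14\big(\Psi(\y+\vd)-\Psi(\y)\big)+3\kappa\ \le\ -\frac{E(\y)}{24R}+3\kappa.
\end{align*}
Moreover $E(\y_0)\le\Gamma(\y_0,\Lambda\vp_{\y_0})\le4B$, because $\Gamma(\y_0,\Lambda\vp)=0$ and $\norm{\Lambda\vp_{\y_0}-\Lambda\vp}\le2$. After $k=\lceil24R\ln(8B/\tau)\rceil$ steps we would therefore have
\begin{align*}
E(\y)\le4Be^{-k/(24R)}+72R\kappa\le\tau/2+288B\kappa\le\tau.
\end{align*}
So the algorithm stops by then. Summing over the values of $R$ gives $O((1+D)\ell)$ iterations, and each costs $O(\sqrt{B}\,\ell)$ calls by Lemma \ref{lem:lanczos}.
\end{proof}

\subsection{Chaining the steps}
Lemma \ref{lem:inner} cannot be iterated as it stands. After a long step some hidden coordinates are exponentially small, and their computed values are pure error. We need to raise them without knowing which they are.

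The initial random vector $\z_0$ does this for us. The signs of the $\vv_j$ are arbitrary, so we choose them such that $\z_0[j]\ge0$ for all $j$. Exact MW updates preserve these signs. Adding a small multiple of $\z_0$ therefore raises all coordinates at once, with no cancellation. This is a basis-free form of the fixed-share update of \cite{HW}.

\begin{algorithm}[H]
\caption{Implicit Oja's algorithm}\label{alg:outer}
\begin{algorithmic}
\STATE \textbf{Input:} step-sizes $0<\eta_1\le\dots\le\eta_T$ with partial sums $S_t$, and $\delta\in(0,1)$
\STATE \textbf{Set:} $\gamma=\delta n^{-3/2}$, \ $\nu=\frac{1}{T(2+6GS_T)}$, \ $\xi=\frac{\nu\gamma}{2}$, \ $\rho=\frac{\nu\gamma}{4}$, \ $B=\max\{1,G\eta_T\}$
\STATE \textbf{Init:} $\z_0\gets$ uniformly random unit vector in $\reals^n$
\FOR{$t=1,\dots,T$}
\STATE $\vu_t\gets$ output of Algorithm \ref{alg:inner} on $(\z_{t-1},\,\eta_tg,\,B,\,\rho,\,\xi)$
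\STATE $\z_t\gets(\vu_t+\nu\z_0)/\norm{\vu_t+\nu\z_0}_2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A fixed coordinate of a uniform unit vector has absolute value below $\gamma$ with probability at most $\gamma\sqrt n$. So with probability at least $1-\delta$ we have $\z_0[j]\ge\gamma$ for all $j$. We assume this event from now on; the rest of the argument is deterministic.

Let $\vp_t=\z_t^2$, and let $\hat\vp_t,\hat\y_t,D_t$ be the quantities $\hat\vp,\hat\y,D$ of the $t$-th call to Algorithm \ref{alg:inner}. If $\z_{t-1}[j]\ge\rho$ for all $j$, then Lemma \ref{lem:inner} gives
\begin{align}\label{eq:floor}
\z_t[j]\ \ge\ \frac{\sqrt{\hat\vp_t(j)}-\xi+\nu\gamma}{1+\nu}\ \ge\ \max\left\{\rho,\ \frac{\sqrt{\hat\vp_t(j)}}{1+\nu}\right\}.
\end{align}
By induction, Lemma \ref{lem:inner} applies in every iteration. By \eqref{eq:normalize} we also have $\norm{\z_t-\sqrt{\hat\vp_t}}_2\le2\nu+\xi\le3\nu$. Let $\vp^*$ minimize $F$. From \eqref{eq:floor} and \eqref{eq:basic},
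\begin{align}\label{eq:errors}
\KL(\vp^*\|\vp_t)\le\KL(\vp^*\|\hat\vp_t)+2\nu,\qquad F(\vp_t)\le F(\hat\vp_t)+6G\nu.
\end{align}

We now follow the usual analysis of the proximal point method \cite{Guler,CT}. Since $\ln(\hat\vp_t(j)/\vp_{t-1}(j))+\hat\y_t^\top\va_j$ does not depend on $j$, every $\vq\in\Delta_n$ satisfies
\begin{align}\label{eq:three}
\hat\y_t^\top\Lambda(\hat\vp_t-\vq)=\KL(\vq\|\vp_{t-1})-\KL(\vq\|\hat\vp_t)-\KL(\hat\vp_t\|\vp_{t-1}).
\end{align}
Put $r_t=F(\hat\vp_t)-f^*$. As $\hat\y_t\in\eta_t\partial g(\Lambda\hat\vp_t)$, the left side of \eqref{eq:three} is at least $\eta_tr_t$ for $\vq=\vp^*$. Summing over $t$ and using \eqref{eq:errors},
\begin{align*}
\sum_{t=1}^T\eta_tr_t\le\KL(\vp^*\|\vp_0)+2\nu T\le2\ln(1/\gamma)+2\nu T.
\end{align*}
By summation by parts, the left side equals $S_Tr_T+\sum_{t=2}^TS_{t-1}(r_{t-1}-r_t)$. Let $c_t=F(\vp_{t-1})-F(\hat\vp_t)$, which is nonnegative by \eqref{eq:prox}. By \eqref{eq:errors}, $c_t\le r_{t-1}-r_t+6G\nu$ for $t\ge2$, and $f(\z_T)-f^*\le r_T+6G\nu$. The error terms add up to at most $2\nu T+6G\nu TS_T=1$, so
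\begin{align}\label{eq:master}
S_T\big(f(\z_T)-f^*\big)+\sum_{t=2}^TS_{t-1}c_t\ \le\ L:=1+\ln(n^3/\delta^2).
\end{align}

The first term in \eqref{eq:master} bounds the error, for arbitrarily large step-sizes. The second term bounds the work. Indeed, a convex $\beta$-smooth function with $0<\beta<\infty$ satisfies \cite[Chapter 5]{Beck}
\begin{align*}
g(\va)-g(\vb)\ge\nabla g(\vb)^\top(\va-\vb)+\frac{1}{2\beta}\norm{\nabla g(\va)-\nabla g(\vb)}_*^2.
\end{align*}
Take $\va=\Lambda\vp_{t-1}$ and $\vb=\Lambda\hat\vp_t$. The linear term is nonnegative by \eqref{eq:three} with $\vq=\vp_{t-1}$, and $D_t=\eta_t\norm{\nabla g(\va)-\nabla g(\vb)}_*$. Hence $c_t\ge D_t^2/(2\beta\eta_t^2)$. The Cauchy--Schwarz inequality and \eqref{eq:master} give
\begin{align}\label{eq:move}
\left(\sum_{t=2}^TD_t\right)^2\le2\beta L\sum_{t=2}^T\frac{\eta_t^2}{S_{t-1}}.
\end{align}
So the step-sizes can grow quadratically while the average Newton correction stays nearly constant. This leads to our main result.

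\begin{theorem}\label{thm:main}
Let $\A_1,\dots,\A_m$ be commuting symmetric matrices satisfying \eqref{eq:norm}. Let $g$ be convex, $G$-Lipschitz and $\beta$-smooth with $\beta\in[0,\infty]$, and let $\epsilon\in(0,G]$, $\delta\in(0,1)$. There are step-sizes, depending only on $G,\beta,\epsilon,\delta,n$, for which the following holds with probability at least $1-\delta$. Algorithm \ref{alg:outer} returns a unit vector $\z_T$ with $f(\z_T)\le f^*+\epsilon$, and the number of oracle calls is
\begin{align*}
O\left(\min\left\{\frac{G}{\epsilon},\ \sqrt{\frac{G}{\epsilon}}\left(1+\frac{\beta}{\epsilon}\right)^{1/6}\right\}\ln^4\frac{nG}{\epsilon\delta}\right).
\end{align*}
\end{theorem}
\begin{proof}
Replacing $\beta$ by $\max\{\beta,\epsilon\}$, we may assume $\beta\ge\epsilon$. Up to a constant factor, the minimum is its first term if $\beta>G^3/\epsilon^2$ and its second term otherwise. In both cases we ensure $S_T\ge L/\epsilon$, which gives the accuracy by \eqref{eq:master}. In both cases $T$, $B$ and $GS_T$ will be $O(GL/\epsilon)$, so $L$ and the parameter $\ell$ of Lemma \ref{lem:inner} are $O(\ln\frac{nG}{\epsilon\delta})$.

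If $\beta>G^3/\epsilon^2$, take $\eta_t=1/G$ and $T=\lceil GL/\epsilon\rceil$. Then $B=1$ and $D_t\le2$, so there are $O(T\ell^2)$ calls.

If $\epsilon\le\beta\le G^3/\epsilon^2$, take
\begin{align*}
\eta_t=t^2/\beta,\qquad T=\lceil(3\beta L/\epsilon)^{1/3}\rceil.
\end{align*}
Then $t^3/(3\beta)\le S_t\le t^3/\beta$, so $L/\epsilon\le S_T\le24L/\epsilon$. For $t\ge2$ we have $S_{t-1}\ge t^3/(24\beta)$, and thus $\eta_t^2/S_{t-1}\le24t/\beta$. Now \eqref{eq:move} gives $\sum_{t\ge2}D_t\le7T\sqrt L$, and smoothness gives $D_1\le2\beta\eta_1=2$. Since $GT^2/\beta\ge G\beta^{-1/3}\epsilon^{-2/3}\ge1$, we have $B=GT^2/\beta$. By Lemma \ref{lem:inner}, the number of calls is of order at most
\begin{align*}
\sqrt B\,\ell^2\sum_{t=1}^T(1+D_t)=O\left(T^2\sqrt{G/\beta}\,\sqrt L\,\ell^2\right)=O\left(G^{1/2}\beta^{1/6}\epsilon^{-2/3}L^{7/6}\ell^2\right),
\end{align*}
which is within the claimed bound.
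\end{proof}

\section{Applications}
\subsection{Convex minimization with bounded subgradient matrices}
Theorem 4 of \cite{Garber} assumes that $\norm{\A_i}_2\le1$, that the set $Y$ of subgradients of $g$ over $[-1,1]^m$ is bounded, and that $\norm{\A(\y)}_2\le G$ for all $\y\in Y$. It gives a bound of $O(G^2\epsilon^{-2}\ln(n/\delta))$ calls.

This setting is a special case of ours. Define
\begin{align*}
\norm{\va}:=\max\Big\{\norm{\va}_\infty,\ \sup_{\y\in Y}|\y^\top\va|/G\Big\}.
\end{align*}
The dual unit ball is the closed symmetric convex hull of $Y/G$ and the standard basis vectors, so \eqref{eq:norm} holds. Replace $g$ by the supremum of its supporting affine functions at points of $[-1,1]^m$. This leaves $f$ unchanged and makes $g$ a $G$-Lipschitz function. Theorem \ref{thm:main} with $\beta=\infty$ now gives $\tO(G/\epsilon)$ calls, with no dependence on $m$.

\begin{remark}\label{rem:barrier}
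No method that multiplies a uniformly random start by factors $\I+\A(\y_t)$ with $\norm{\y_t}_*\le1/2$ can do better than $1/\epsilon$, however the $\y_t$ are chosen. Take $m=1$, $\A_1=\mathrm{diag}(1,1-4\epsilon)$ with $\epsilon\le1/4$, and $g(a)=-a$. An $\epsilon$-solution has $|\z[1]/\z[2]|\ge\sqrt3$. With probability $1/2$ this ratio starts below $1$, and each factor multiplies it by at most $1+2\epsilon$. In that case at least $\ln(3)/(4\epsilon)$ factors are needed.
\end{remark}

\subsection{Maxima of quadratic forms and systems of quadratic equations}
In the two most common geometries the barrier can be broken with no smoothness assumption.

\begin{theorem}\label{thm:56}
Let $\A_1,\dots,\A_m$ be commuting symmetric matrices with $\norm{\A_i}_2\le1$, and let $g$ be convex and $G$-Lipschitz w.r.t. $\ell_\infty$. For $\epsilon\in(0,G]$ and $\delta\in(0,1)$, a unit vector $\z$ with $f(\z)\le f^*+\epsilon$ can be found with probability at least $1-\delta$ using
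\begin{align*}
O\left(\left(\frac{G}{\epsilon}\right)^{5/6}\ln^{1/6}(2m)\,\ln^4\frac{nG}{\epsilon\delta}\right)
\end{align*}
oracle calls. If instead $\sum_i\A_i^2\preceq\I$ and $g$ is $G$-Lipschitz w.r.t. $\ell_2$, the same holds without the factor $\ln^{1/6}(2m)$.
\end{theorem}
\begin{proof}
Let $r=\max\{2,\ln m\}$, $r'=r/(r-1)$ and $\mu=\epsilon/G^2$. Define
\begin{align*}
g_\mu(\va):=\min_{\vb\in\reals^m}\ g(\va-\vb)+\frac{1}{2\mu}\norm{\vb}_r^2.
\end{align*}
This function is convex and $G$-Lipschitz w.r.t. $\ell_\infty$. Since $\norm{\vb}_\infty\le\norm{\vb}_r$, it satisfies $g-\epsilon/2\le g_\mu\le g$. Its conjugate $g^*+\frac\mu2\norm{\cdot}_{r'}^2$ is $\frac{\mu}{r-1}$-strongly convex w.r.t. $\ell_{r'}$, and $\norm{\cdot}_1\le e\norm{\cdot}_{r'}$. By the duality between strong convexity and smoothness \cite[Chapter 5]{Beck}, $g_\mu$ is $\beta$-smooth w.r.t. $\ell_\infty$ with $\beta=e^2rG^2/\epsilon$. Apply Theorem \ref{thm:main} to $g_\mu$ with accuracy $\epsilon/2$, and note that $(1+2\beta/\epsilon)^{1/6}=O(r^{1/6}(G/\epsilon)^{1/3})$.

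If $\sum_i\A_i^2\preceq\I$, then $\norm{\va_j}_2\le1$ for all $j$, so \eqref{eq:norm} holds for $\ell_2$. The same argument applies with $r=2$ and $\beta=G^2/\epsilon$.
\end{proof}

Theorem \ref{thm:56} applies with $G=1$ to the objectives
\begin{align*}
\max_i\x^\top\A_i\x,\qquad\max_i|\x^\top\A_i\x-\vb(i)|,\qquad\frac1m\sum_i|\x^\top\A_i\x-\vb(i)|.
\end{align*}

\begin{remark}
For the least-squares objective $\frac1m\sum_i(\x^\top\A_i\x-\vb(i))^2$ with $\norm{\vb}_\infty\le1$, continue the square by its tangent lines outside $[-2,2]$. Then $G=4$ and $\beta=2$ w.r.t. $\ell_\infty$, and Theorem \ref{thm:main} gives $\tO(\epsilon^{-2/3})$ calls.
\end{remark}

\begin{remark}
In Theorem \ref{thm:56} only $\tO((G/\epsilon)^{2/3})$ of the calls are followed by a Newton step. Such a step forms the Gram matrix of $\A_1\vu,\dots,\A_m\vu$ in $O(m^2n)$ time and solves a convex program in $m$ variables. The calls inside Lemma \ref{lem:lanczos} use only the single vector $\A(\y)\z$. The method is therefore most attractive when products with the $\A_i$ are the dominant cost.
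\end{remark}

\subsection{Few quadratic forms}
When $m$ is small, one implicit step is enough if Newton's method is replaced by a standard cutting-plane method.

\begin{theorem}\label{thm:fewm}
Under the assumptions of Theorem \ref{thm:main}, with no smoothness, the same guarantee can be obtained with $O\big(m\sqrt{G/\epsilon}\,\ln^3\frac{nG}{\epsilon\delta}\big)$ oracle calls.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg:outer} with $T=1$ and $\eta_1=L/\epsilon$, so that $B=GL/\epsilon$. Keep the parameters and the stopping test of Algorithm \ref{alg:inner}. By the proof of Lemma \ref{lem:inner}, it suffices to reach a point with $E(\y)\le\tau$ within $O(m\ell)$ trials.

The set $\mY=\{\y:h^*(\y)+h(\mathbf{0})\le2B\}$ is convex and compact. It contains $\hat\y$, since $h^*(\hat\y)=\hat\y^\top\Lambda\hat\vp-h(\Lambda\hat\vp)$. On $\mY$ we have $h^*+h(\mathbf{0})\ge0$ and $|\phi|\le B$, so $E\le4B$. If $\mY$ is a single point we are done.

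Otherwise, run the center of gravity method in the affine hull of $\mY$. At the centroid $\y$ of the current body, compute $\vu$ as before and a subgradient $\vs$ of $h^*|_{\mY}$. Discard all $\y'$ with $(\vs-\mA(\vu))^\top(\y'-\y)>0$. Since $\norm{\nabla\phi(\y)+\mA(\vu)}\le2\kappa$, every discarded point satisfies $E(\y)\le E(\y')+4B\kappa$. Each cut leaves at most a fraction $1-1/e$ of the volume, by Gr\"unbaum's inequality (see \cite[Section 2.1]{Bubeck}). Put $\alpha=\tau/(8B)$. Within $O(m\ln(1/\alpha))$ cuts, some point of $\hat\y+\alpha(\mY-\hat\y)$ is discarded. At that cut, $E(\y)\le4B\alpha+4B\kappa\le\tau$.
\end{proof}

Problem \eqref{eq:prob} contains leading eigenvector approximation. By the lower bound of \cite{SER}, Theorem \ref{thm:fewm} is therefore optimal up to logarithmic factors for fixed $m$ and large $n$. The same is true of Theorem \ref{thm:main} when $\beta=O(\epsilon)$.

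\section{Discussion and Related Work}
Problem \eqref{eq:prob}, its oracle, and the idea of running MW in the unknown eigenbasis are due to Garber \cite{Garber}. The follow-up work that we know of concerns online learning with non-commuting matrices. Zheng \cite{Zheng} proved that a fixed step-size can incur linear regret, and Buzaglo, Garber, Hazan and Shamir \cite{BGHS} showed that a random step-size gives $\tO(\sqrt T)$ regret on oblivious sequences. Regret of this order corresponds to $\epsilon^{-2}$ iterations.

One may also ignore commutativity and solve the semidefinite relaxation of \eqref{eq:prob}. The Frank--Wolfe method \cite{Hazan} then uses $\tO(\beta\sqrt G\,\epsilon^{-3/2})$ calls, and sketched matrix multiplicative weights \cite{CDST} uses $\tO((G/\epsilon)^{5/2})$. Both return a mixture of unit vectors rather than a single one.

When the eigenbasis is known, minimizing a maximum of forms is a matrix game. It is solved by $\tO(1/\epsilon)$ first-order steps \cite{Nemirovski,Nesterov}. Carmon et al.\ \cite{Ball} minimize softmax-type objectives with $\tO(\epsilon^{-2/3})$ linear system solves. Karmarkar, O'Carroll and Sidford \cite{KOS} went below $1/\epsilon$ matrix-vector products for games, using long proximal steps whose cost is controlled by the movement of the iterates. Inequality \eqref{eq:move} is in the spirit of these two works, and our count of Newton steps has the same exponent as \cite{Ball}. Their methods, however, evaluate exponential weights coordinate by coordinate, which our oracle does not allow. Recomputing the weights from $\z_0$ at each of $\epsilon^{-2/3}$ points would cost $\tO(\epsilon^{-7/6})$ calls. The gain here comes from computing each step from the previous one, which \eqref{eq:floor} makes stable: $T$ steps of total length $1/\epsilon$ then cost about $\sqrt{T/\epsilon}$ calls instead of $T/\sqrt\epsilon$.

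We do not know whether the exponents $5/6$ and $2/3$ are optimal when $m$ is large. The only lower bound we know is the exponent $1/2$ inherited from the eigenvector problem. It also remains open whether a rate below $1/\epsilon$ is possible with $O(n+m)$ memory.

\end{document}
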